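# A short proof of the regret bound for Tabular Policy Gradient

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Reinforcement Learning agent has to improve its policy using the episodes it plays. Policy gradient methods do so by estimating the gradient of the expected return [Williams 1992] and moving the policy along the estimate. Their regret measures the return lost on the way.

This paper concerns the main theorem of Dim and Mansour [DM, Theorem 3.4], on projected policy gradient with direct parameterization in a finite horizon Markov Decision Process (MDP). It asserts that, with probability $1-\delta$, the regret over $K$ episodes is at most $9B$, where

$$B=K^{5/6}D_\rho H^{7/6}|S|^{2/3}|A|^{4/3}L^{1/6},\qquad L=\log\frac{2|A||S|K}{\delta}.$$

Here $S$ and $A$ are the state and action sets, $H$ is the horizon, $\rho$ is the least probability given to an action, and $D_\rho$ is a distribution mismatch coefficient.

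The proof in [DM] bounds the Hessian of the value function, deduces smoothness, controls a gradient mapping, and applies gradient domination. We give a proof that takes no derivative. At each state, the new policy is the feasible point nearest to the gradient step. It is therefore at least as near as the old policy, and at least as near as a small move of the old policy towards the optimum. These two comparisons, summed over the states, give a bound that telescopes over time.

The printed statement needs a correction: **it is false for the printed step size and $\rho$**. Lemma A.3 of [DM] has a factor $1/H$ that should be absent, because the occupancy measure there sums to $H$. This factor passes through their Lemma 3.5 into the theorem. Also, the $\rho$ in their statement is $H^{1/3}$ times the $\rho$ in their proof. One can keep either the bound or the parameters, and we prove both versions, for their algorithm with their number and length of phases.

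- The printed bound $9B$ holds, constant included, for the $\rho$ of their proof and every step size in $[\frac1{4|A|H},1]$.
- With all parameters as printed, the regret is at most $9HB$. This is what their calculation gives once the factor $1/H$ is removed.

An example in Section 4 shows that the second bound is tight up to a constant, and that the first needs both changes of parameters.

### 1.1 Related Works

**Analyses through smoothness:** Agarwal et al. (2021) prove convergence of projected policy gradient with exact gradients from smoothness and gradient domination. [DM] adapts this argument to sampled gradients. Xiao (2022) obtains a faster exact-gradient rate from the same two ingredients. These analyses require a step size no larger than the inverse smoothness constant.

**Analyses through policy improvement:** Kakade and Langford (2002) give the performance difference lemma and study conservative mixtures of policies. Bhandari and Russo (2021) analyze policy gradient as a form of policy iteration.

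The closest work is Liu et al. (2024), who handle every constant step size. They view the occupancy of a state as a local step size, bound the improvement at each state, and sum by the performance difference lemma. We follow this outline. Their improvement bound comes from the explicit formula for the simplex projection, and they assume exact gradients and an initial distribution of full support. Hu et al. (2026) extend it to finite horizons, with exact gradients and a uniform lower bound on all occupancies. Section 3.3 compares the arguments.

**Other ideas we use:** Testing a proximal step against points on the segment towards an optimum is a standard device [Nesterov 2013]. Charging each state the step size times a squared estimation error appears in the analysis of stochastic policy mirror descent by Lan (2023).

## 2 Model

We use the model of [DM]. The states are split into levels $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$, and each transition goes to the next level. An episode starts at $s_0$ and collects rewards $r_0,\dots,r_{H-1}\in[0,1]$. We assume $|A|\ge2$, since otherwise there is no regret. Sums over states omit $s_H$.

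For a policy $\pi$, let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expected remaining returns from $s$ and from $(s,a)$. Both lie in $[0,H]$. Let $d^\pi_s$ be the probability that an episode visits $s$, so that $\sum_sd^\pi_s=H\le|S|$. Fix an optimal policy $\pi^*$, with value $V^*$ and occupancy $d^*$. The *regret* is the sum of $V^*(s_0)-V^\pi(s_0)$ over the $K$ episodes, where $\pi$ is the policy played in the episode.

For $0<\rho\le1/|A|$, let $\Delta_\rho$ be the set of distributions on $A$ whose entries are all at least $\rho$, and let $\Pi_\rho=\Delta_\rho^S$. The mismatch coefficient $D_\rho$ is the least number such that

$$d^*_s\le D_\rho\, d^\pi_s\qquad\text{for all }\pi\in\Pi_\rho\text{ and all }s.\tag{1}$$

Taking $s=s_0$ shows $D_\rho\ge1$.

**Notations:** We write $\pi_s=\pi(\cdot|s)$ and $Q^\pi_s=Q^\pi(s,\cdot)$, both vectors in $\mathbb R^A$. A value written without a state is taken at $s_0$. All norms are Euclidean.

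The one identity we need is the performance difference lemma. Its proof is in Appendix C.

**Lemma 2.1 (Kakade and Langford (2002))** *For any policies $\pi,\pi'$,*

$$V^{\pi'}-V^\pi=\sum_s d_s^{\pi'}\langle Q_s^\pi,\pi'_s-\pi_s\rangle .$$

## 3 Direct parameterization

The algorithm of [DM] runs $N$ phases of $m$ episodes, so $K=Nm$. It starts from the uniform policy $\pi^1$. In phase $t$ it plays $\pi^t$, and for $s\in S_l$ it takes $g^t_{s,a}$ to be the average over the $m$ episodes of

$$X_{s,a}=\frac{I(s_l=s,\ a_l=a)}{\pi^t(a|s)}\sum_{j=l}^{H-1}r_j .$$

The next policy $\pi^{t+1}$ is the Euclidean projection of $\pi^t+\eta g^t$ onto $\Pi_\rho$. Since $\Pi_\rho$ is a product, $\pi^{t+1}_s$ is the point of $\Delta_\rho$ nearest to $\pi^t_s+\eta g^t_s$. We write $V^t,Q^t,d^t$ for the quantities of $\pi^t$.

### 3.1 Approximating the Gradient

The mean of $g^t_s$ is $d^t_sQ^t_s$. At a rarely visited state, the error can be much larger than this mean. However, we only need $g_s^t$ to be close to *some* multiple of $Q^t_s$ with coefficient at least $d_s^t$. A slightly larger coefficient handles all states at once. Define

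$$c=\frac{L}{\rho m},\qquad w^t_s=d^t_s+c,\qquad \sigma^2=5|A|H^2c .$$

**Lemma 3.1** *With probability at least $1-\delta$, for all phases $t$ and states $s$,*

$$\|g^t_s-w^t_sQ^t_s\|^2\le w^t_s\sigma^2.\tag{2}$$

### 3.2 Regret analysis

We first bound the regret for general parameters, and then substitute those of [DM].

**Theorem 3.2** *Suppose $0<\eta\le N$ and $\eta\sigma^2\le1/N$. With probability at least $1-\delta$,*

$$\mathit{Regret}\le KD_\rho\left(4\sqrt{\frac{H|S|}{\eta N}}+H|A|\rho\right).$$

The proof uses two lemmas. The first says that the update is almost as good as any distribution near the old one.

**Lemma 3.3** *If (2) holds, then for every $z\in\Delta_\rho$,*

$$\langle Q^t_s,z-\pi^{t+1}_s\rangle\le\frac{\|z-\pi^t_s\|^2}{\eta w^t_s}+\eta\sigma^2 .$$

We would like to move $z$ towards $\pi^*_s$, which may lie outside $\Delta_\rho$. The second lemma bounds the cost of using a feasible target.

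**Lemma 3.4** *Let $\gamma=|A|\rho$ and $u=(1-\gamma)\pi^*+\gamma\pi^1\in\Pi_\rho$. For every $\pi\in\Pi_\rho$,*

$$\sum_sd^*_s\langle Q^\pi_s,u_s-\pi_s\rangle\ge V^*-V^\pi-\gamma D_\rho H .$$

Theorem 3.2 follows by applying Lemma 3.3 at $\pi^t_s$ and at a point between $\pi^t_s$ and $u_s$. The proofs are in Appendix A.

We now turn to the parameters of [DM]. Their $N$ and $m$, treated as integers there and here, are given by

$$K=N^3H|A|^5|S|L,\qquad m=N^2H|A|^5|S|L,\qquad\text{so that}\quad B=KD_\rho H\sqrt{\frac{|S||A|}{N}}.\tag{3}$$

Their proof uses $\rho_0$ below, while their statement prints $\rho_1$. Both use the step size $\eta_1$:

$$\rho_0=\sqrt{\frac{|S|}{|A|^3N}},\qquad \rho_1=\frac{|S|^{2/3}H^{1/2}L^{1/6}}{|A|^{2/3}K^{1/6}}=H^{1/3}\rho_0,\qquad \eta_1=\Big(\tfrac23|A|H^3+1\Big)^{-1}.$$

**Corollary 3.5** *Let $N$ and $m$ be as in (3).*

*(a) If $\rho=\rho_0$ and $\frac1{4|A|H}\le\eta\le1$, then $\mathit{Regret}\le9B$ with probability at least $1-\delta$.*

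*(b) If $\rho\in\{\rho_0,\rho_1\}$ and $\eta=\eta_1$, then $\mathit{Regret}\le9HB$ with probability at least $1-\delta$.*

### 3.3 Comparing the proofs

Lemma 3.3 is one expansion of a square. It takes the place of Lemmas 3.6–3.8 of [DM] and of the smoothness and convexity arguments in their Appendices C.3 and C.4. Dropping smoothness is also what permits the larger step sizes that recover the printed bound.

The same expansion shortens the main step of Liu et al. (2024). Take exact gradients and the full simplex, and put $\alpha=\eta d^t_s>0$ and $M=\max_aQ^t(s,a)-V^t(s)$. The first inequality of (4) below becomes $2\alpha\langle Q^t_s,z-\pi^{t+1}_s\rangle\le\|z-\pi^t_s\|^2$. Let $z$ move a fraction $\lambda=M/(M+2/\alpha)$ of the way from $\pi_s^t$ to a greedy action. Then

$$\langle Q^t_s,\pi^{t+1}_s-\pi^t_s\rangle\ge\lambda M-\frac{\lambda^2}{\alpha}=\frac{M^2(M+1/\alpha)}{(M+2/\alpha)^2}\ge\frac{M^2}{M+4/\alpha}.$$

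This is the improvement bound of their Theorem 3.2, and of Lemma 3 of Hu et al. (2026), with $4$ in place of $2+5|A|$. No formula for the projection is needed.

## 4 Necessity of the correction

Consider a chain with one state per level and actions $\{0,1\}$, where action $a$ earns reward $a$. Every policy visits every state, so $D_\rho=1$.

**Proposition 4.1** *For the chain with $H$ a multiple of $6$, there are integers $N,m,K$ and a $\delta<1/2$ satisfying (3) such that:*

*(a) if $\eta=\eta_1$ and $\rho\in\{\rho_0,\rho_1\}$, then $\mathit{Regret}>HB/16$ with probability at least $1-\delta$;*

*(b) if $\rho=\rho_1$, then $\mathit{Regret}\ge H^{1/3}B/4$ for every step size.*

For $H\ge144$, part (a) contradicts the printed theorem. It also shows that the factor $H$ in Corollary 3.5(b) has the right order for a bound valid for all $K$. Together, the two parts show that the bound $9B$ requires replacing both $\eta_1$ and $\rho_1$.

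## 5 Conclusion and limitations

The regret bound follows from Bernstein's inequality, the performance difference lemma and the definition of a nearest point. Other parameters can be substituted in Theorem 3.2 at no extra cost. For example, $\eta=N$, $\rho=1/(|A|N)$ and $m=5|A|^2H^2N^3L$ give regret at most $8D_\rho H\sqrt{|S||A|}\,K^{3/4}L^{1/4}$.

As in [DM], the coefficient $D_\rho$ can be very large, and it can grow as $\rho$ decreases. Bounds with different $\rho$ are therefore not directly comparable. The softmax results of [DM] concern a different algorithm under additional exploration assumptions, and we make no claim about them.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. In *AISTATS*, 2021. arXiv:2007.11120.

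S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[DM] T. Dim and Y. Mansour. Regret minimization of tabular policy gradient. Manuscript, Tel Aviv University.

J. Hu, Z. Yu, and L. Xia. Policy optimization in finite-horizon Markov decision processes. arXiv:2612.26733, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 198, 2023. arXiv:2102.00135.

J. Liu, W. Li, D. Lin, K. Wei, and Z. Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, version of September 2024.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.

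R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23, 2022. arXiv:2201.07443.

## A Proofs for section 3

**Proof:** [Of Lemma 3.1] Fix $t,s,a$ and condition on the earlier phases. The $m$ copies of $X_{s,a}$ are independent and lie in $[0,H/\rho]$. The pair $(s,a)$ is visited with probability $d^t_s\pi^t(a|s)$, so they have mean $d^t_sQ^t(s,a)$ and second moment at most $d^t_sH^2/\rho$. By Bernstein's inequality (Theorem C.1), except with probability $2e^{-L}$,

$$|g^t_{s,a}-d^t_sQ^t(s,a)|\le H\sqrt{2d^t_sc}+\tfrac23Hc .$$

Replacing $d^t_s$ by $w^t_s$ on the left adds at most $Hc$. Hence

$$|g^t_{s,a}-w^t_sQ^t(s,a)|\le H\sqrt c\,\Big(\sqrt{2d^t_s}+\tfrac53\sqrt c\Big)\le H\sqrt{5c\,w^t_s},$$

where the last step uses Cauchy–Schwarz and $2+\frac{25}9\le5$. Square and sum over $a$. The total failure probability is at most $2N|S||A|e^{-L}\le\delta$. □

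**Proof:** [Of Lemma 3.3] Write $w=w^t_s$, $Q=Q^t_s$ and $x=\pi^t_s+\eta(g^t_s-wQ)$. The point being projected is $x+\eta wQ$, so

$$\|\pi^{t+1}_s-x-\eta wQ\|^2\le\|z-x-\eta wQ\|^2 .$$

Expanding both sides and discarding the term $\|\pi^{t+1}_s-x\|^2$ gives

$$2\eta w\langle Q,z-\pi^{t+1}_s\rangle\le\|z-x\|^2\le2\|z-\pi^t_s\|^2+2\eta^2w\sigma^2,\tag{4}$$

where the second step uses (2). Divide by $2\eta w$. □

**Proof:** [Of Lemma 3.4] For each $s$, let $\pi^-_s$ minimize $\langle Q^\pi_s,\cdot\rangle$ over $\Delta_\rho$. Then $\langle Q^\pi_s,\pi^-_s-\pi_s\rangle\le0$, so (1) and Lemma 2.1, both applied to $\pi^-$, give

$$\sum_sd^*_s\langle Q^\pi_s,\pi^1_s-\pi_s\rangle\ge\sum_sd^*_s\langle Q^\pi_s,\pi^-_s-\pi_s\rangle\ge D_\rho(V^{\pi^-}-V^\pi)\ge-D_\rho V^\pi .$$

Combining this with Lemma 2.1 for $\pi^*$,

$$\sum_sd^*_s\langle Q^\pi_s,u_s-\pi_s\rangle\ge(1-\gamma)(V^*-V^\pi)-\gamma D_\rho V^\pi\ge V^*-V^\pi-\gamma D_\rho V^*,$$

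where the last step uses $D_\rho\ge1$. Finally, $V^*\le H$. □

**Proof:** [Of Theorem 3.2] Assume the event of Lemma 3.1, and let $\lambda=\sqrt{\eta H/(|S|N)}\le1$. Fix a phase $t$ and put

$$y_s=\langle Q^t_s,\pi^{t+1}_s-\pi^t_s\rangle+\frac1N .$$

Lemma 3.3 with $z=\pi^t_s$ gives $y_s\ge0$. With $z=(1-\lambda)\pi^t_s+\lambda u_s$, for which $\|z-\pi^t_s\|^2\le2\lambda^2$, it gives

$$\lambda\langle Q^t_s,u_s-\pi^t_s\rangle\le y_s+\frac{2\lambda^2}{\eta w^t_s}.$$

Multiply by $d^*_s$ and sum over $s$. By (1) and $y_s\ge0$ we have $d^*_sy_s\le D_\rho d^{t+1}_sy_s$, and by (1) and $w_s^t\ge d_s^t$ we have $d^*_s/w^t_s\le D_\rho$. Lemma 3.4 on the left and Lemma 2.1 on the right now yield

$$\lambda\big(V^*-V^t-\gamma D_\rho H\big)\le D_\rho\Big(V^{t+1}-V^t+\frac HN+\frac{2\lambda^2|S|}{\eta}\Big).$$

Average over $t=1,\dots,N$ and use $V^{N+1}-V^1\le H$:

$$\frac{\mathit{Regret}}K\le D_\rho\Big(\frac{2H}{\lambda N}+\frac{2\lambda|S|}\eta+\gamma H\Big)=D_\rho\Big(4\sqrt{\frac{H|S|}{\eta N}}+H|A|\rho\Big).\qquad\square$$

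**Proof:** [Of Corollary 3.5] For $\rho\ge\rho_0$, equation (3) gives

$$N\sigma^2\le\frac{5H}{|A|^{5/2}|S|^{3/2}N^{1/2}}\le1,\tag{5}$$

since $|A|\ge2$ and $H\le|S|$. Thus Theorem 3.2 applies to every $\eta\le1$, and by (3) it reads

$$\mathit{Regret}\le\Big(\frac4{\sqrt{\eta|A|H}}+\frac{\rho}{|A|\rho_0}\Big)B .$$

In case (a) the factor is at most $8+1$. In case (b) we have $\eta_1\ge1/(4|A|H^3)$, so it is at most $8H+H^{1/3}\le9H$. □

## B Proofs for section 4

**Proof:** [Of Proposition 4.1] Here $|A|=2$ and $|S|=H+1$. Take $N=H^3/6$. For an integer $L$, define $m$ and $K$ by (3) and set $\delta=2|A||S|Ke^{-L}$. Since $K$ is linear in $L$, we can choose $L$ so that $\delta<1/2$. Both values of $\rho$ are admissible, as $\rho_0\le1/H$ and $\rho_1\le H^{-2/3}<1/2$. Also,

$$B=K\sqrt{12(H+1)/H}<4K .$$

(a) By (5), $\sigma\le1$ and $w^t_s=1+c\le2$. In the chain $Q^t(s,1)-Q^t(s,0)=1$, so on the event of Lemma 3.1,

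$$g^t_{s,1}-g^t_{s,0}\le w^t_s+\sigma\sqrt{2w^t_s}\le4 .$$

With two actions, the update adds $\eta(g^t_{s,1}-g^t_{s,0})/2$ to $\pi^t(1|s)$ and clips the result to $[\rho,1-\rho]$. This probability therefore grows by at most $2\eta_1\le3/(2H^3)$ per phase. It starts at $1/2$, so it is at most $3/4$ in all $N$ phases. Every episode then loses at least $H/4$, and $\mathit{Regret}\ge KH/4>HB/16$.

(b) Every policy in $\Pi_{\rho_1}$ plays action $0$ with probability at least $\rho_1$ at each level. Hence $\mathit{Regret}\ge KH\rho_1=H^{1/3}B/4$. □

## C Additional Proofs

### C.1 Performance difference

**Proof:** [Of Lemma 2.1] Along an episode of $\pi'$, the sum $\sum_{i=0}^{H-1}\big(r_i+V^\pi(s_{i+1})-V^\pi(s_i)\big)$ telescopes to the return minus $V^\pi(s_0)$. Given $s_i=s$, its $i$-th term has mean $\langle Q^\pi_s,\pi'_s\rangle-V^\pi(s)=\langle Q^\pi_s,\pi'_s-\pi_s\rangle$. Take expectations. □

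### C.2 Concentration bounds

The only result we use without proof is the following; see Boucheron et al. (2013, Chapter 2).

**Theorem C.1 (Bernstein's inequality)** *Let $X_1,\dots,X_m$ be independent and identically distributed in $[0,b]$, with mean $\mu$ and variance at most $v$. For every $L>0$, with probability at least $1-2e^{-L}$,*

$$\Big|\frac1m\sum_{i=1}^mX_i-\mu\Big|\le\sqrt{\frac{2vL}m}+\frac{2bL}{3m}.$$
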